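\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Robust quadratic optimization beyond the S-lemma]
{On robust nonconvex quadratic optimization beyond the S-lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alternative theorems for robust nonconvex quadratic problems compare the values
\[
\min_{|y|=1}\ \max_{u\in U}\ y^\top\Big(L+\sum_{i=1}^k u_iG_i\Big)y
\quad\text{and}\quad
\max_{u\in U}\ \min_{|y|=1}\ y^\top\Big(L+\sum_{i=1}^k u_iG_i\Big)y .
\]
We study them in high dimension for a given nominal matrix $L$, a given convex
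uncertainty set $U$ and Gaussian directions $G_i$, with no convexity assumption
on a quadratic image. We find the sharp threshold at which the two values
separate. We then compute the first, nonconvex, value up to a second explicit
bound, in a range that includes problems for which no S-lemma certificate exists.
Both results are applied to a two-sided quadratic constraint under interval
uncertainty.
\end{abstract}

\maketitle

\section{Introduction and basic notation}\label{sec1}

A robust S-lemma says that optimality under infinitely many scenarios can be
certified by one scenario for each inequality. We examine this property for the
problem
\begin{equation}\label{prob}
\min\big\{f(x):\ \alpha\le Q(x,\mu,\delta,u)\le\beta\quad
\forall\,(\mu,\delta,u)\in[\mu_1,\mu_2]\times[\delta_1,\delta_2]\times U\big\},
\end{equation}
where $x\in\R^n$, $f(x)=\frac12x^\top Ax+a^\top x$, and
\[
Q(x,\mu,\delta,u)=\tfrac12x^\top(B_1+\mu B_2)x+(b_1+\delta b_2)^\top x
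+\tfrac12\sum_{i=1}^ku_i\binom x1^{\!\top}G_i\binom x1 .
\]
Throughout, $U\subset\R^k$ is compact and convex and contains $0$.

For $U=\{0\}$, Flores-Baz\'an, Garc\'{\i}a and P\'erez \cite{FGP} obtain an
alternative theorem, an S-lemma and a characterization of optimality. The
one-sided problem goes back to Jeyakumar and Li \cite{JL}. Both papers assume
that a set built from the joint range of several quadratic forms is convex. This
leaves two questions. How much uncertainty does the S-lemma tolerate when nothing
of the kind is assumed? Can the robust problem still be solved once the S-lemma
has failed?

We take up these questions when the nominal data and $U$ are given and
$G_1,\dots,G_k$ are independent standard Gaussian vectors of $\Sym^N$, $N=n+1$.
Here $\Sym^N$ is the space of real symmetric matrices with $\ip XY=\tr XY$. Let
$\ell_1(Y)\le\ell_2(Y)\le\cdots$ denote eigenvalues, and put
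$\Gamma(X)=(\ip{G_i}X)_{i\le k}$ and $\Gamma^*u=\sum_iu_iG_i$. After
homogenization, the basic quantities are
\[
p(L,U)\doteq\min_{|y|=1}\max_{u\in U}y^\top(L+\Gamma^*u)y
\ \ge\ d(L,U)\doteq\max_{u\in U}\ell_1(L+\Gamma^*u).
\]
The uncertain quadratic inequality with nominal matrix $L$ has a strict robust
solution exactly when $p<0$. A single scenario excludes such a solution exactly
when $d\ge0$.

Let $\ell_1(L)$ be simple, with unit eigenvector $y_0$. Set
$m_j=\ell_j(L)-\ell_1(L)$, $m=m_2$, and
\[
T(\omega)\doteq\sum_{j\ge2}\frac1{m_j-\omega},\qquad
T\doteq T(0),\qquad T'\doteq\sum_{j\ge2}m_j^{-2},\qquad r\doteq mT .
\]
The number $r$ is an effective dimension. For a standard Gaussian $g\in\R^k$, let
$\hat u=\hat u(g)$ be the Euclidean projection of $g/T$ onto $U$, and set
\[
\sigma^2\doteq\E|\hat u|^2,\qquad \tau\doteq\E\,g^\top\hat u,\qquad
v\doteq\tau-\tfrac12T\sigma^2,\qquad \zeta\doteq\tfrac12\sigma^2T' .
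\]
Our results are expressed by two deterministic indices,
\begin{equation}\label{indices}
\kappa\doteq\inf_{0<\omega<m}\frac{v+\frac12\sigma^2T(\omega)}{\omega},
\qquad
\vartheta\doteq\frac{\tau T'}{T}+\zeta\ \le\ \kappa .
\end{equation}
Theorem \ref{thmS} shows that, as $r\to\infty$, the exact equality $p=d$ holds
below $\kappa=1$ and fails above it. Theorem \ref{thmV} shows that
$p\approx\ell_1(L)+v$ as long as $\vartheta<1$, under a bound on the radius of
$U$, whether or not $p=d$. Its proof builds a nearly optimal point from a bounded
number of eigenvector computations and projections onto $U$. The two ranges can
be far apart. For a ball constraint with $k$ wide intervals, they end near
$k=(6-4\sqrt2)n$ and $k=2n/3$. For other nominal data they end at $k$ of order
$n^{1/3}$ and $n^{2/3}$.

Sufficient conditions for the exactness of semidefinite relaxations of random
quadratic programs were given by Burer and Ye \cite{BY} and, for a fixed number of
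constraints, by Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK}. Amelunxen and
B\"urgisser \cite{AB} expressed the rank distribution of a fully Gaussian
semidefinite program by integrals. These works treat neither general uncertainty
sets nor the nonconvex optimal value when there is a duality gap. Our lower bounds
use Gordon's inequality \cite{Go,TOH}, which also underlies the recent feasibility
thresholds in \cite{KS,MW}. Our upper bound adapts Bolthausen's iterative
conditioning \cite{Bo}. The idea of matching Gordon's bound by such an iteration
appears in \cite{Vi} for generalized linear models, and algorithms for random
polynomial equations are studied in \cite{MS}.

All data depend on an index that tends to infinity, and $k$ is unrestricted. We
write w.h.p.\ for ``with probability tending to one'', use $o_P$ and $O_P$ as
usual, and pass to subsequences when convenient. The symbols $|\cdot|$,
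$\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms, and
$h_U$ is the support function of $U$. The letters $G$ and $g$ denote independent
standard Gaussian vectors of $\Sym^N$ and $\R^k$.

Section \ref{sec2} reduces the $k$ directions to a single one. Section \ref{sec3}
contains the two main theorems, and Section \ref{sec4} applies them to problem
\eqref{prob}.

\section{Preliminary results: reduction to one direction}\label{sec2}

In this section and the next, proofs are written for $\ell_1(L)=0$. Multiplying
$L$ and $U$ by the same positive number multiplies $p,d,m,\sigma,\tau,v$ by that
number and does not change $r,\zeta,\kappa,\vartheta$.

We use the Gaussian Poincar\'e inequality
$\operatorname{Var}F\le\E|\nabla F|^2$ without further mention. We also use
Gordon's inequality \cite{Go} in the following form. Let $\mathcal I,\mathcal J$
be compact metric spaces and let $\psi_0$ be continuous on
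$\mathcal I\times\mathcal J$. Let $u\in\R^k$ depend continuously on one of the two
indices and $X\in\Sym^N$ on the other. Then, for every $c\in\R$,
\begin{multline}\label{gordon}
\Prob\Big(\min_{\mathcal I}\max_{\mathcal J}\{u^\top\Gamma(X)+\psi_0\}<c\Big)\\
\le2\,\Prob\Big(\min_{\mathcal I}\max_{\mathcal J}
\{|u|\ip GX+\|X\|_F\,g^\top u+\psi_0\}\le c\Big).
\end{multline}
This is \cite[Theorem II.1(i)]{TOH} when the indices are $u$ and $X$ themselves.
The proof compares Gaussian arrays on finite nets, so additional labels on the
indices do not affect it.

The projection $\hat u$ satisfies
\begin{equation}\label{proj}
(g-T\hat u)^\top(u-\hat u)\le0\qquad\forall\,u\in U .
\end{equation}
Take $u=0$, and note that $T'\le T/m$ and
$T+\omega T'\le T(\omega)\le T/(1-\omega/m)$ for $0\le\omega<m$. This gives
\begin{equation}\label{basic}
T\sigma^2\le\tau,\qquad
3\zeta\le\vartheta\le\frac\tau m+\zeta\le\kappa\le\frac{3\tau}m ,
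\end{equation}
where the last inequality comes from $\omega=m/2$. Put
$\hat w(s)=\max\{g^\top u:u\in U,\ |u|\le s\}$ and $w(s)=\E\hat w(s)$. By
\eqref{proj}, $w(s)\le\tau-T\sigma^2+T\sigma s$, that is,
\begin{equation}\label{width}
w(s)-\tfrac12Ts^2\le v-\tfrac12T(s-\sigma)^2 .
\end{equation}
The function $\hat v(g)=\max_{u\in U}\{g^\top u-\frac12T|u|^2\}$ has mean $v$ and
gradient $\hat u$, and $\hat u$ is $1/T$-Lipschitz. Hence, if $m,\tau\le1$ and
$r\to\infty$, then $T\to\infty$ and
\begin{equation}\label{conc}
\sigma\to0,\qquad \hat v(g)=v+o_P(1),\qquad
\sqrt T\,|\hat u|=\sqrt T\,\sigma+o_P(1).
\end{equation}

For $s\ge0$ define the continuous nonincreasing functions
\[
e_1(s)\doteq\max_{\omega\le0}\{\omega-\tfrac12s^2T(\omega)\},\qquad
e_2(s)\doteq\sup_{\omega<m}\{\omega-\tfrac12s^2T(\omega)\}.
\]
They satisfy $-\frac12Ts^2\le e_1(s)\le0$, $e_1\le e_2\le e_1+m$ and
$e_1(2s)\ge4e_1(s)$. The expression in braces is concave in $\omega$, and
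$T(\omega)\ge r/(m-\omega)$ for $\omega\le0$. Therefore
\begin{gather}
e_1(s)=-\tfrac12Ts^2\quad\text{if }e_2(s)>e_1(s)\text{ or }s^2T'\le2,
\label{outlier}\\
e_1(s)\le m-s\sqrt{2r}.\label{decay}
\end{gather}

The next lemma is known when the spectrum of $L$ has a limiting distribution
\cite{CDFF}. We need it without such an assumption.

\begin{lemma}\label{lemeig}
If $s\to0$ while $m$ and $e_1(s)$ stay bounded, then
$\ell_j(L+sG)=e_j(s)+o_P(1)$ for $j=1,2$.
\end{lemma}

\begin{proof}
For $Y\in\Sym^N$ put
$e(Y)=\sup_{\omega<\ell_1(Y)}\{\omega-\frac12s^2\tr(Y-\omega)^{-1}\}$. Deleting
one term of the trace raises this supremum by at most $2s$, as one sees on
replacing $\omega$ by $\omega-s$. Each $\ell_j(Y+sG)$ is within $o_P(1)$ of its
mean.

\textbf{Step 1: The lower bound.} For unit vectors,
$\E(y^\top Gy-z^\top Gz)^2\le2|y-z|^2$. Let $g'\in\R^N$ be standard Gaussian. The
Sudakov--Fernique inequality and completion of the square give
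\begin{equation}\label{SF}
\E\,\ell_1(Y+sG)\ge\E\min_{|y|=1}\{y^\top Yy+\sqrt2\,s\,y^\top g'\}\ge e(Y).
\end{equation}

\textbf{Step 2: The upper bound.} Let $j\in\{1,2\}$, let
$\ell_j(Y)=\ell_1(Y)=0$, and let $e=e(Y)$ be bounded. We claim that
$\ell_j(Y+sG)\le e+o_P(1)$. We treat $j=1$ first and then $j=2$. We may assume
that $Y$ is diagonal and $Y_{11}=0$.

If the claim fails, then $\ell_j(Y+sG)\ge e+4\eta$ w.h.p.\ along a subsequence,
for some $\eta>0$. Put $z=e+3\eta$ and $H=Y+sG-z$. Let $H_i$ be $H$ without its
$i$th row and column. With probability $1-o(1)$, uniformly in $i$, both $H$ and
$H_i$ have exactly $j-1$ negative eigenvalues and none in $(-\eta,\eta)$. For
$j=1$ this follows from interlacing. For $j=2$ we also apply the case $j=1$ to the
minors $Y_i$, which satisfy $\ell_1(Y_i)=0$ and $e\le e(Y_i)\le e+2s$.

On this event put $R=\frac12s^2\tr H^{-1}$ and $R_i=\frac12s^2\tr H_i^{-1}$. Then
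$R\ge-o(1)$, and $|R-R_i|\le2s^2/\eta$ by interlacing. Let $\gamma_i$ be the $i$th
column of $G$ without its diagonal entry. The Schur complement
\[
1/(H^{-1})_{ii}=Y_{ii}-z+sG_{ii}-s^2\gamma_i^\top H_i^{-1}\gamma_i
\]
is positive, because $H$ and $H_i$ have equally many negative eigenvalues. Given
$H_i$, it has mean $Y_{ii}-z-R_i$ and variance
$s^2+\frac12s^4\tr H_i^{-2}=O(s^2)(1+|R_i|)$.

Fix a small $t>0$ and put $\hat\omega=z+(1-t)R-\eta$. Call $i$ good if
\[
0<1/(H^{-1})_{ii}\le Y_{ii}-\hat\omega .
\]
By Chebyshev's inequality, $i$ is good with probability $1-o(1)$, uniformly in
$i$. Taking $i=1$ shows that w.h.p.\ $\hat\omega<0$, so that $R\le2|e|$.

Let $\omega$ be the largest point of $\eta\mathbb Z$ not exceeding $\hat\omega$.
W.h.p.\ it lies in a fixed finite set of negative numbers. Apply Markov's
inequality at each point of that set. It shows that w.h.p.\ the indices that are
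not good carry at most a fraction $t$ of $\tr(Y-\omega)^{-1}$. Their contribution
to $\tr H^{-1}$ is at least $-1/\eta$. Hence
\begin{align*}
R&\ge(1-t)\tfrac12s^2\tr(Y-\omega)^{-1}-o(1)\ge(1-t)(\omega-e)-o(1)\\
&\ge(1-t)\big((1-t)R+\eta\big)-o(1).
\end{align*}
For small $t$ this contradicts $R\le2|e|$, and the claim follows.

\textbf{Step 3: Conclusion.} Steps 1 and 2 with $Y=L$ settle $\ell_1$. By
interlacing, $\ell_2(L+sG)$ is at least the least eigenvalue of the compression
of $L+sG$ to $y_0^\perp$. By \eqref{SF}, this is at least $e_2(s)-o_P(1)$. On the
other hand, $\ell_2(L+sG)\le\ell_2(L+my_0y_0^\top+sG)$. After a shift by $m$,
Step 2 with $j=2$ bounds this by $e_2(s)+o_P(1)$.
\end{proof}

We now describe the least eigenvector. Let $M$ be the compression of
$L-\ell_1(L)$ to $y_0^\perp$, and extend its powers by zero on $y_0$. Put
\[
\zeta_s=\tfrac12s^2T',\qquad
\bar X_s=(1-\zeta_s)y_0y_0^\top+\tfrac12s^2M^{-2}.
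\]

\begin{lemma}\label{lemvec}
Let $m\le1$ be bounded away from zero, and let $s\to0$, $s^2T\le1$ and
$\zeta_s\le1/3$. Let $X=X(G)=yy^\top$, where $y$ is a least unit eigenvector of
$L+sG$.
\begin{itemize}
\item[$(a)$] $s\ip GX=-s^2T+o_P(1)$ and $\ip LX=\frac12s^2T+o_P(1)$. Moreover,
$\ip HX=\ip H{\bar X_s}+o_P(1)$ for deterministic $H$ with $\|H\|$ bounded.
\item[$(b)$] There is an $O(s)$-Lipschitz map $\varphi$ from $\Sym^N$ to its unit
ball, for the norm $\|\cdot\|_F$, such that $\varphi(G)=X(G)$ w.h.p.
\item[$(c)$] If $G,G'$ are standard Gaussian with a fixed correlation
$\rho\in[0,1]$, then
\[
1-\E\ip{X(G)}{X(G')}\le\frac{2\zeta_s}{1-\zeta_s}(1-\rho)+o(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$: By Lemma \ref{lemeig} and \eqref{outlier},
$\ell_1(L+sG)=-\frac12s^2T+o_P(1)$. For a fixed small $t$ of either sign,
\[
\ell_1(L+sG)+ts\ip GX\ge\ell_1(L+(1+t)sG)\ge-\tfrac12(1+t)^2s^2T-o_P(1).
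\]
Letting $t\to0$ gives the first formula, and the second follows from it.

Let $H'$ be the compression of $H$ to $y_0^\perp$ and put
\[
\omega=\ell_1(L+tH)-s=t\,y_0^\top Hy_0+O(t^2+s).
\]
By interlacing and the resolvent expansion,
\begin{align*}
\tr(L+tH-\omega)^{-1}&\le s^{-1}+\tr(M+tH'-\omega)^{-1}\\
&=s^{-1}+T-t\tr(M^{-2}H')+t\,T'y_0^\top Hy_0+O\big((t^2+s)T\big).
\end{align*}
Thus \eqref{SF} yields
\[
\ell_1(L+tH+sG)\ge-\tfrac12s^2T+t\ip H{\bar X_s}-O(t^2)-o_P(1).
\]
The left side is at most $\ell_1(L+sG)+t\ip HX$, and we let $t\to0$ again.

$(b)$: Since $T(m/3)\le T+\frac12mT'$, we have $e_2(s)-e_1(s)\ge m/6$. So
w.h.p.\ $L+sG$ satisfies $\ell_2-\ell_1\ge m/7$. If $Y,Y'$ both have this gap and
$X,X'$ are their least eigenprojections, then
\[
\tfrac m7\|X-X'\|_F^2\le\ip{Y-Y'}{X'-X}.
\]
Hence $X(G)$ is $7s/m$-Lipschitz on the set where the gap holds. Extend it by
Kirszbraun's theorem and project onto the unit ball.

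$(c)$: Let $\rho<1$. Write $G=\sqrt\rho\,W+\sqrt{1-\rho}\,W'$, and write $G'$ in
the same way with an independent copy of $W'$. Let $x_1,x_2,\dots$ be an
orthonormal eigenbasis of $Y=L+s\sqrt\rho\,W$, in increasing order of eigenvalues.

The matrix $\E[X\mid W]$ is the gradient at $Y$ of the concave, orthogonally
invariant function $Y\mapsto\E\,\ell_1(Y+s\sqrt{1-\rho}\,W')$. Invariance under
sign changes makes it diagonal in this basis. Concavity and invariance under
transpositions order its entries as $\pi_1\ge\pi_2\ge\cdots\ge0$.

By $(b)$, each $x_i^\top Xx_j$ with $i,j\le2$ is within $o_P(1)$ of its
conditional mean. As $X$ has rank one, $\pi_1\pi_2=o_P(1)$, and so
$\pi_2=o_P(1)$. Apply $(a)$ with $H=y_0y_0^\top$ at the levels $s$ and
$s\sqrt\rho$. We obtain
\[
1-\zeta_s+o_P(1)=\sum_j\pi_j(x_j^\top y_0)^2=\pi_1(1-\rho\zeta_s)+o_P(1).
\]
Thus $1-\pi_1\le\zeta_s(1-\rho)/(1-\zeta_s)+o_P(1)$. Finally,
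\[
\E\ip{X(G)}{X(G')}=\E\big\|\E[X\mid W]\big\|_F^2\ge\E\pi_1^2\ge1-2\E(1-\pi_1).
\qedhere
\]
\end{proof}

The last lemma passes from one direction to $k$. Its part $(a)$ controls two
eigenvalues at once. This is what will give the exact equality $p=d$, and not
only an asymptotic one. Write $\ell_j(u)=\ell_j(L+\Gamma^*u)$.

\begin{lemma}\label{lemcomp}
Let $r\to\infty$ and $m,\tau\le1$. Let $s_+$ satisfy $Ts_+^2\ge4$, with
$e_1(s_+)$ and $w(s_+)$ bounded, and put $V=\max_{s\le s_+}\{e_1(s)+w(s)\}$. Then
$V\ge v-o(1)$. There is also $s_0\le s_+$ with $T(s_0-\sigma)^2\to0$ such that the
following hold w.h.p., with deterministic errors $o(1)$.
\begin{itemize}
\item[$(a)$] Every $u\in U$ with $s=|u|\le s_+$ satisfies
\[
\big(\ell_1(u)-e_1(s)\big)^2+\big(\ell_2(u)-e_2(s)\big)^2\le\big(w(s)+o(1)\big)^2 .
\]
\item[$(b)$] $p(L,U)\ge V-o(1)$.
\item[$(c)$] $\max\{\ell_1(u):u\in U,\ |u|\le s_0\}\ge\min\{v,e_2(s_0)\}-o(1)$.
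\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{decay}, $s_+\to0$. The functions $\ell_1$ and $\ell_1+\ell_2$ of
$L+ts_+G$ are concave in $t$. By Lemma \ref{lemeig} they are w.h.p.\ bounded at
$t=\pm1,\pm2$, so their Lipschitz constants on $[-1,1]$ are bounded. The
functions $e_j$, $w$ and $\hat w$ are monotone, $w$ is continuous and bounded on
$[0,s_+]$, and $\operatorname{Var}\hat w(s)\le s_+^2$. Finite grids therefore give
\begin{equation}\label{unif}
\sup_{s\le s_+}\Big(|\hat w(s)-w(s)|+\sum_{j=1,2}|\ell_j(L+sG)-e_j(s)|\Big)=o_P(1).
\end{equation}

By \eqref{conc}, w.h.p.\ $|\hat u|\le s_+$, and then
$v\le w(|\hat u|)-\frac12T|\hat u|^2+o_P(1)$. Hence some deterministic
$s_0\le s_+$ satisfies
\[
e_1(s_0)+w(s_0)\ge w(s_0)-\tfrac12Ts_0^2\ge v-o(1).
\]
Inequality \eqref{width} then gives $T(s_0-\sigma)^2\to0$.

$(a)$: Fix $\eta>0$. Consider the closed set of pairs $(u,W)\in U\times\Sym^N$
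such that $s=|u|\le s_+$ and the distance from $(\ell_1(L+W),\ell_2(L+W))$ to
$(e_1(s),e_2(s))$ is at least $w(s)+\eta$. Apply \eqref{gordon} with $\mathcal I$
a compact part of this set, $\mathcal J=\{X:\|X\|_F\le1\}$ and $\psi_0=-\ip WX$.
Let $c\downarrow0$ and exhaust the set by compact parts.

The probability that the set contains a pair $(u,\Gamma^*u)$ is thus at most
twice the probability that it contains a pair with
$\big\|W-|u|G\big\|_F\le-g^\top u$. The latter probability tends to zero, by the
Hoffman--Wielandt inequality and \eqref{unif} for $-g$.

$(b)$ and $(c)$: Fix $s\le s_+$. Apply \eqref{gordon} with
$\mathcal J=\{u\in U:|u|\le s\}$ and $\psi_0=\ip LX$. On the right side choose the
point $\tilde u$ that attains $\hat w(s)$. The auxiliary value is at least
\[
\min_{X\in\mathcal I}\big\{\ip{L+|\tilde u|G}X+\hat w(s)\|X\|_F\big\}.
\]
By \eqref{unif} and monotonicity, $\ell_j(L+|\tilde u|G)\ge e_j(s)-o_P(1)$.
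Taking $\mathcal I=\{yy^\top:|y|=1\}$ gives $(b)$.

Now take $\mathcal I=\{X\succeq0:\tr X=1\}$ and $s=s_0$. The norm $\|X\|_F$ is at
least the weight that $X$ gives to the least eigenvector of $L+|\tilde u|G$. So
the auxiliary value is at least $\min\{e_1(s_0)+w(s_0),e_2(s_0)\}-o_P(1)$. The
minimax theorem for bilinear functions gives $(c)$.
\end{proof}

\section{The main results}\label{sec3}

\begin{theorem}\label{thmS}
$($The threshold for the robust S-lemma$)$ For each $\eps\in(0,1)$ there is $c>0$
such that the following hold w.h.p.\ whenever $r\to\infty$.
\begin{itemize}
\item[$(a)$] If $\kappa\le1-\eps$, then $p(L,U)=d(L,U)=\ell_1(L)+v+o(m)$.
Moreover, every $u\in U$ with $\ell_1(u)\ge d(L,U)-cm$ satisfies
$\ell_2(u)-\ell_1(u)\ge cm$.
\item[$(b)$] If $\kappa\ge1+\eps$, then $p(L,U)-d(L,U)\ge c\max\{m,\tau\}$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: A margin below the threshold.} Let $\kappa\le1-\eps$ and scale to
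$m=1$. Then $\tau\le1$ by \eqref{basic}. There is $\omega_0\in(0,1)$ with
\[
T(\omega_0)\le2T/\eps,\qquad \omega_0-\tfrac12\sigma^2T(\omega_0)\ge v+\eps/12 .
\]
Indeed, $\omega_0=1/2$ works if $\tau\le1/6$. Otherwise the infimum in
\eqref{indices} is attained at some $\omega\ge\tau>1/6$, and
$\omega_0=(1-\eps/2)\omega$ works.

Put $\eta=\eps^2/72$ and $s'=\sigma+\eta/\sqrt T$, so that
$T(s'^2-\sigma^2)\le3\eta$. For all $s\le s'$ we obtain, using \eqref{outlier}
and \eqref{width},
\begin{equation}\label{margin}
e_2(s)\ge v+\eps/24,\qquad e_1(s)+w(s)\le v-\tfrac12T(s-\sigma)^2 .
\end{equation}

\textbf{Step 2: Proof of $(a)$.} Apply Lemma \ref{lemcomp} with $s_+=2/\sqrt T$.
Here $w(s_+)\le3$ by \eqref{width}. By part $(c)$ of that lemma, some $u\in U$
with $|u|<s'$ has $\ell_1(u)\ge v-o(1)$. By part $(a)$ and \eqref{margin},
$\ell_1(u)\le v+o(1)$ when $|u|\le s'$, and $\ell_1(u)\le v-\eta^2/2+o(1)$ when
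$|u|=s'$.

Let $c\le\eta^2/4$. Since $u\mapsto\ell_1(u)$ is concave, $d=v+o(1)$, and every
$u\in U$ with $\ell_1(u)\ge d-c$ has $s=|u|<s'$. For such $u$, \eqref{margin}
gives $\ell_1(u)-e_1(s)\ge w(s)-c-o(1)$. Lemma \ref{lemcomp}$(a)$ then forces
$(\ell_2(u)-e_2(s))^2\le6c+o(1)$. Hence
\[
\ell_2(u)-\ell_1(u)\ge\eps/24-\sqrt{6c}-o(1)\ge c .
\]

In particular, the least eigenvalue is simple at a maximizer $\bar u$. If $y$ is
its unit eigenvector, then $\ell_1(\cdot)$ has gradient $\Gamma(yy^\top)$ at
$\bar u$. So $\bar u$ maximizes $u^\top\Gamma(yy^\top)$ over $U$, which gives
$p\le d$.

\textbf{Step 3: Localization above the threshold.} Let $\kappa\ge1+\eps$. Put
\[
S(s)=\max\Big\{m,\ \tau,\ \max_{t\le s}\{e_1(t)+w(t)\}\Big\}.
\]
This function is continuous and bounded, and $e_1(s)\to-\infty$ as $s\to\infty$.
So there is $s_+$ with $e_1(s_+)=-10S(s_+)$. Scale to $S(s_+)=1$. Then
$Ts_+^2\ge20$, $e_2(s_+)\le-9$ and $w(s_+)\le11$, and Lemma \ref{lemcomp}
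applies.

Since $10^2+9^2>11^2$, no $u\in U$ with $|u|=s_+$ has $\ell_1(u)\ge0$. As
$\ell_1(\cdot)$ is concave and vanishes at $0$, a maximizer $\bar u$ has
$s=|\bar u|<s_+$. Also $\tau\ge m/3$ and $V\ge v-o(1)\ge\tau/2-o(1)$. Since
$\max\{m,\tau,V\}=1$, it follows that $V\ge1/6-o(1)$.

\textbf{Step 4: Proof of $(b)$.} If no constant $c$ works, there are instances and
outcomes that satisfy Lemma \ref{lemcomp} and have $p-d\to0$. Along them,
\[
\ell_1(\bar u)\ge V-o(1)\ge e_1(s)+w(s)-o(1).
\]
Lemma \ref{lemcomp}$(a)$ now gives
\[
V=e_1(s)+w(s)+o(1),\qquad e_2(s)=\ell_2(\bar u)+o(1)\ge V-o(1)>0 .
\]
By \eqref{outlier} and \eqref{width}, $V\le v-\frac12T(s-\sigma)^2+o(1)$. Hence
$V=v+o(1)$ and $Ts^2=T\sigma^2+o(1)$.

By the definition of $e_2$, some $\omega\in(1/7,m)$ satisfies
$v+\frac12s^2T(\omega)\le\omega+o(1)$. Fix $t\in(0,1)$ with $(1+\eps)(1-t)>1$ and
put $\omega'=(1-t)\omega$. Since $T(\omega')\le\min\{T(\omega),T/t\}$,
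\[
(1+\eps)\omega'\le v+\tfrac12\sigma^2T(\omega')
\le v+\tfrac12s^2T(\omega)+o(1)\le\omega+o(1).
\]
This is a contradiction.
\end{proof}

Above the threshold, no scenario certifies the robust value. We now show that the
formula for that value nevertheless persists.

\begin{theorem}\label{thmV}
$($The robust value beyond the S-lemma$)$ Fix $\eps\in(0,1)$ and $C\ge1$. Suppose
that $r\to\infty$, $\vartheta\le1-\eps$ and $|u|\le C\sigma$ on $U$. Then
\[
p(L,U)=\ell_1(L)+v+o_P(\max\{m,\tau\}).
\]
Suppose in addition that $\tau=O(m)$. Fix $\eta>0$ and a fixed number of
deterministic matrices $H$ of bounded norm. Then w.h.p.\ there is a unit vector
$y$ with
\[
\max_{u\in U}y^\top(L+\Gamma^*u)y\le\ell_1(L)+v+\eta m
\]
and $|y^\top Hy-\ip H{\bar X_\sigma}|\le\eta$ for each of these matrices.
\end{theorem}

\begin{proof}
\textbf{Step 1: The lower bound and two reductions.} Scale to
$\max\{m,\tau\}=1$. Lemma \ref{lemcomp}$(b)$ with $s_+=2/\sqrt T$ gives
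$p\ge v-o_P(1)$. It remains to construct a good vector. The bound on $U$ gives
\begin{equation}\label{hU}
h_U(z)\le\hat v(z)+\tfrac12C^2T\sigma^2\qquad\forall\,z\in\R^k .
\end{equation}
If $T\sigma^2\to0$, then $y=y_0$ works, because $\Gamma(y_0y_0^\top)$ is standard
Gaussian. It also satisfies the last assertion, since $\zeta\le T\sigma^2/(2m)$.
So assume that $T\sigma^2$ is bounded away from zero. Then
$k\ge T^2\sigma^2\to\infty$.

Fix $\eta\in(0,1)$. Let $\tilde L\succeq L$ be obtained by replacing each $m_j$,
$j\ge2$, by $\max\{m_j,\eta\}$. Its quantities satisfy $\tilde T'\le T'$ and
\begin{equation}\label{tilde}
(1-\eta)T\le\tilde T\le T .
\end{equation}
Indeed, $\tilde L=L$ if $m\ge\eta$. Otherwise $\tau=1$, and
$T-\tilde T\le\eta T'\le\eta T$ because $\vartheta\le1$. By \eqref{basic},
Lemma \ref{lemvec} applies to $\tilde L$ with $s=\sigma$. Let $\varphi$ be the
map it provides, and put $\psi(g)=\hat u(g)/\sigma$. Both maps are bounded and
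have Lipschitz constants $o(1)$.

\textbf{Step 2: A scalar recursion.} For Gaussian pairs with correlation
$\rho\in[0,1]$, set
\[
\Phi(\rho)=\lim\E\ip{\varphi(G)}{\varphi(G')},\qquad
\Psi(\rho)=\lim\E\,\psi(g)^\top\psi(g').
\]
By the Hermite expansion, these expectations are power series in $\rho$ with
nonnegative coefficients. So the limits exist along a subsequence, are
nonnegative and nondecreasing, and equal $1$ at $\rho=1$.

The Jacobian of a projection onto a convex set is almost everywhere symmetric,
with eigenvalues in $[0,1]$. Gaussian integration by parts therefore gives
\[
\E\|D\psi\|_F^2\le\frac{\E\tr D\psi}{T\sigma}=\frac{\tau}{T\sigma^2}.
\]
The Hermite expansion then yields
\begin{equation}\label{Psi}
1-\Psi(\rho)\le(1-\rho)\lim\frac\tau{T\sigma^2}.
\end{equation}

Define $q_1=\Phi(0)$ and $q_{j+1}=\Phi(\Psi(q_j))$. This sequence is
nondecreasing. We have
\[
\frac{2\zeta}{1-\zeta}\cdot\frac{\tau}{T\sigma^2}
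=\frac{\vartheta-\zeta}{1-\zeta}\le\vartheta\le1-\eps .
\]
Lemma \ref{lemvec}$(c)$ and \eqref{Psi} thus imply
$1-q_{j+1}\le(1-\eps)(1-q_j)$. So there is a first index $J$ with
$\Psi(q_J)\ge1-\eta$.

Let $\Sigma$ and $\Sigma'$ be the symmetric matrices of orders $J+1$ and $J$ with
unit diagonal and with $\Sigma_{ij}=q_i$, $\Sigma'_{ij}=\Psi(q_i)$ for $i<j$. A
matrix $(t_{\min\{i,j\}})$ with $0\le t_1\le t_2\le\cdots$ is positive
semidefinite, and $q_i,\Psi(q_i)<1$ for $i<J$. Hence $\Sigma\succeq0$, while
$\Sigma'$ and the leading block of $\Sigma$ of order $J$ are positive definite.
Let $\Sigma=RR^\top$ and $\Sigma'=R'R'^\top$ be the Cholesky factorizations.

\textbf{Step 3: The construction.} Let $W_0$ be a standard Gaussian matrix
independent of $\Gamma$. For $j=1,\dots,J+1$ perform the following two operations.
The second is omitted when $j=J+1$.
\begin{itemize}
\item[$(i)$] Put $X_j=\varphi(W_{j-1})$, and let $\Xi_j$ be the $j$th
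Gram--Schmidt vector of $X_1,\dots,X_j$. Let $z_j$ be $\Gamma(\Xi_j)$ with its
coordinates along $\xi_1,\dots,\xi_{j-1}$ replaced by new independent standard
normal variables. Put $g_j=\sum_{i\le j}R_{ji}z_i$ and $u_j=\psi(g_j)$.
\item[$(ii)$] Let $\xi_j$ be the $j$th Gram--Schmidt vector of $u_1,\dots,u_j$.
Let $Z_j$ be $\Gamma^*\xi_j$ with its coordinates along $\Xi_1,\dots,\Xi_j$
replaced in the same way. Put $W_j=\sum_{i\le j}R'_{ji}Z_i$.
\end{itemize}
In case of linear dependence, take any new orthogonal unit vector.

Given the past, the block of $\Gamma$ between the orthogonal complements of the
directions already used is standard Gaussian. Thus $W_0,z_1,Z_1,z_2,\dots$ are
independent standard Gaussian vectors. The $g_j$ have correlations $\Sigma$, and
$W_1,\dots,W_J$ have correlations $\Sigma'$.

The scalar products $\ip{X_i}{X_j}$ and $u_i^\top u_j$ are $o(1)$-Lipschitz
functions of these vectors. So the Gram matrices of $X_1,\dots,X_{J+1}$ and of
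$u_1,\dots,u_J$ converge in probability to $\Sigma$ and $\Sigma'$. Their
Gram--Schmidt coefficients converge to $R$ and $R'$. In the same way,
\begin{equation}\label{close}
|u_{J+1}-u_J|^2=2-2\Psi(q_J)+o_P(1)\le2\eta+o_P(1).
\end{equation}

\textbf{Step 4: The value of the constructed point.} Write
$X=X_{J+1}=\sum_ic_i\Xi_i$, where $c_i=R_{J+1,i}+o_P(1)$. W.h.p.\ $X=yy^\top$ for
a least unit eigenvector $y$ of $\tilde L+\sigma W_J$.

For $j<i$ we have $\xi_j^\top\Gamma(\Xi_i)=\ip{Z_j}{\Xi_i}$. The finitely many
replaced coordinates are $O_P(1)$. Therefore
\[
\Gamma(X)=\sum_{i\le J+1}c_iz_i+\sum_{j\le J}\ip{Z_j}X\,\xi_j+O_P(1),
\]
with the error measured in the Euclidean norm. The matrix $Z_j-R'_{Jj}W_J$ is
independent of $W_J$, and $X=\varphi(W_J)$. Hence
$\ip{Z_j}X=R'_{Jj}\ip{W_J}X+O_P(1)$. We also have
$\sum_jR'_{Jj}\xi_j=u_J+o_P(1)$. By Lemma \ref{lemvec}$(a)$,
$\sigma\ip{W_J}X=-\sigma^2\tilde T+o_P(1)$.

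Take $g=g_{J+1}$, so that $\hat u(g)=\sigma u_{J+1}$. Together with \eqref{tilde}
and \eqref{close}, these relations give
\[
\Gamma(X)=g-T\hat u(g)+\sum_i(c_i-R_{J+1,i})z_i+\Delta,\qquad
\sigma|\Delta|\le\sqrt{2\eta}+\eta+o_P(1).
\]
We apply the sublinear function $h_U$ to each term. By \eqref{proj} and
\eqref{conc},
\[
h_U(g-T\hat u)=\hat u^\top(g-T\hat u)=v-\tfrac12T\sigma^2+o_P(1).
\]
By \eqref{hU}, $h_U(\pm z_i)=O_P(1)$. Also $h_U(\Delta)\le C\sigma|\Delta|$.
Finally, Lemma \ref{lemvec}$(a)$ gives
$\ip LX\le\ip{\tilde L}X\le\frac12T\sigma^2+o_P(1)$. Adding these bounds,
\[
y^\top Ly+h_U(\Gamma(yy^\top))\le v+C(\sqrt{2\eta}+\eta)+o_P(1).
\]
Since $\eta$ is arbitrary, the formula for $p$ follows. If $\tau=O(m)$, then
$\tilde L=L$ for small $\eta$, and the last assertion follows from
Lemma \ref{lemvec}$(a)$.
\end{proof}

\section{Revisiting interval uncertainty}\label{sec4}

We return to problem \eqref{prob}, with $U=-U$. For a level $\gamma\in\R$,
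consider the following assertions, modelled on \cite[Theorem 3]{FGP}.
\begin{itemize}
\item[(I)] Some $x$ satisfies $f(x)+\gamma<0$ and $\alpha<Q(x,\pi)<\beta$ for all
scenarios $\pi=(\mu,\delta,u)$.
\item[(II)] There are $(\lambda_0,\lambda_1,\lambda_2)\in\R^3_+\setminus\{0\}$ and
scenarios $\pi_\alpha,\pi_\beta$ such that, on $\R^n$,
\[
\lambda_0(f+\gamma)+\lambda_1\big(Q(\cdot,\pi_\beta)-\beta\big)
+\lambda_2\big(\alpha-Q(\cdot,\pi_\alpha)\big)\ge0 .
\]
\end{itemize}
Let $\bar x$ be feasible and let the robust Slater condition hold. Then (II) at
the level $\gamma=-f(\bar x)$ amounts to stationarity, complementarity and a
positive semidefinite Hessian of the Lagrangian. These are the optimality
conditions of \cite[Theorem 5]{FGP}.

Represent each quadratic function as $\frac12y^\top Ky$ with $y=(x,1)$. Let $K_0$
represent $f+\gamma$. Let $K_1,\dots,K_8$ represent $Q-\beta$ and $\alpha-Q$ at
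$u=0$ and the four vertices $(\mu_i,\delta_j)$. Put
\[
\Theta=\operatorname{conv}\{(K_0,0),(K_1,1),\dots,(K_8,1)\},
\]
with the norm $\|(L,\lambda)\|=\|L\|+|\lambda|$, and define
\[
p_\Theta=\min_{|y|=1}\max_{(L,\lambda)\in\Theta}
\{y^\top Ly+\lambda h_U(\Gamma(yy^\top))\},\qquad
d_\Theta=\max_{(L,\lambda)\in\Theta}d(L,\lambda U).
\]
Assertion (I) is equivalent to $p_\Theta<0$, since a solution of strict
inequalities can be perturbed to have a nonzero last coordinate. Assertion (II) is
equivalent to $d_\Theta\ge0$. To each $\theta=(L,\lambda)\in\Theta$ we attach the
quantities of the pair $(L,\lambda U)$, and we put $\nu(\theta)=\ell_1(L)+v$. This
is a deterministic function of at most eight variables.

\begin{theorem}\label{thmA}
$($The robust alternative and robust optimality$)$ Fix $\eps\in(0,1)$, $\varrho>0$
and $C\ge1$. Let $n\to\infty$ with all $\|K_j\|\le C$. Let $\theta_*$ maximize
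$\nu$ on $\mathcal B=\{\theta\in\Theta:\|\theta-\theta_*\|\le\varrho\}$. Suppose
that on $\mathcal B$ we have $\lambda\ge\eps$, $m\ge\eps$, $\vartheta\le1-\eps$
and $\lambda|u|\le C\sigma$ for all $u\in U$. Then
\[
p_\Theta=\nu(\theta_*)+o_P(1).
\]
Suppose also that $\nu(\theta)\le\nu(\theta_*)-\eps$ whenever $\theta\in\Theta$
and $\|\theta-\theta_*\|=\varrho$. Then there is $c>0$ such that w.h.p.\ the
following hold simultaneously at all levels within $c$ of $\gamma$.
\begin{itemize}
\item[$(a)$] If $\kappa\le1-\eps$ on $\mathcal B$, then $p_\Theta=d_\Theta$, and
exactly one of {\rm(I)} and {\rm(II)} holds.
\item[$(b)$] If $\kappa\ge1+\eps$ on $\mathcal B$, then $p_\Theta-d_\Theta\ge c$.
\end{itemize}
In particular, let $\bar x$ solve \eqref{prob} with $|f(\bar x)+\gamma|\le c$.
Then {\rm(II)} at the level $-f(\bar x)$ holds in case $(a)$ and fails in case
$(b)$.
\end{theorem}

\begin{proof}
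On $\mathcal B$, the number $r$ has order $n$ and $\tau\le T/T'\le2C$. Hence
Theorem \ref{thmV} applies at each point of $\mathcal B$. Write $p(\theta)$ and
$d(\theta)$ for the two values attached to $\theta$, and put
$\nu_*=\nu(\theta_*)$.

\textbf{Step 1: The value.} We have $p_\Theta\ge p(\theta_*)=\nu_*+o_P(1)$. For
the reverse inequality, note that
\[
\nu(L,\lambda)=\ell_1(L)
+\E\max_{u\in U}\{\lambda g^\top u-\tfrac12T\lambda^2|u|^2\},
\]
and that the maximizer is unique. Differentiating at $\theta_*=(L_*,\lambda_*)$
shows that the tangent function of $\nu$ there is
\[
\Lambda(L,\lambda)=\ip L{\bar X_\sigma}+\lambda(\tau-T\sigma^2)/\lambda_* ,
\]
with $\bar X_\sigma,\tau,T,\sigma$ evaluated at $\theta_*$. Since $\theta_*$ is a
local maximizer on the convex set $\Theta$, we have
$\Lambda\le\Lambda(\theta_*)=\nu_*$ on $\Theta$.

Let $y$ be given by Theorem \ref{thmV} for $\theta_*$ and the matrices $K_j$. Its
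robust value at $\theta_*$ is $\nu_*+O(\eta)$, so
$\lambda_*h_U(\Gamma(yy^\top))=\tau-T\sigma^2+O(\eta)$. Thus
\[
y^\top Ly+\lambda h_U(\Gamma(yy^\top))=\Lambda(L,\lambda)+O(\eta)
\le\nu_*+O(\eta)
\]
on all of $\Theta$. This proves the formula for $p_\Theta$.

\textbf{Step 2: Localization.} We have $p(\theta)=\lambda\,p(L/\lambda,U)$, and
likewise for $d$. So w.h.p.\ both functions have bounded Lipschitz constants on
$\mathcal B$. Since $\dim\Theta\le8$, nets of fixed mesh have bounded size.

Theorem \ref{thmV} on a net of the sphere $\|\theta-\theta_*\|=\varrho$ gives
w.h.p.\ $p(\theta)\le\nu_*-\eps/2$ on that sphere. The function $p(\theta)$ is a
minimum of linear functions, so it is concave. Hence
$d(\theta)\le p(\theta)\le\nu_*-\eps/2$ outside $\mathcal B$. A change of level by
at most $c$ changes each matrix $L$ by at most $2c$ in norm.

\textbf{Step 3: Conclusion.} In case $(b)$, Theorems \ref{thmS}$(b)$ and
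\ref{thmV} on a fine net of $\mathcal B$ give $d(\theta)\le\nu_*-c'$ on
$\mathcal B$, for some $c'>0$. With Steps 1 and 2 this proves $(b)$.

In case $(a)$, $d(\theta_*)=\nu_*+o_P(1)$. Let $(\hat L,\hat\lambda)$ and
$\bar u\in U$ attain $d_\Theta$ at a level within $c$ of $\gamma$. For small $c$,
Step 2 places $(\hat L,\hat\lambda)$ within $2c$ of $\mathcal B$. Then
$\hat L/\hat\lambda$ is close to $L/\lambda$ for a point $(L,\lambda)$ of a fine
net of $\mathcal B$. So $\lambda\bar u$ is a near-maximizer for the pair
$(L,\lambda U)$.

By Theorem \ref{thmS}$(a)$ and Weyl's inequality, the least eigenvalue of
$\hat L+\hat\lambda\Gamma^*\bar u$ is simple. The matrices
$L+\lambda\Gamma^*u$, with $(L,\lambda)\in\Theta$ and $u\in U$, form a convex set.
First-order optimality on this set gives $p_\Theta\le d_\Theta$.

The last assertion follows because $p_\Theta=0$ at the level $-f(\bar x)$.
\end{proof}

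\begin{example}
Let $U=[-\rho,\rho]^k$. For a standard normal variable $Z$, put
$\chi_1=\Prob(|Z|\le\rho T)$ and $\chi_2=\E\min\{Z^2,\rho^2T^2\}$. Then
$\tau=k\chi_1/T$ and $\sigma^2=k\chi_2/T^2$. Hence $\kappa=k/k_1$ and
$\vartheta=k/k_2$, where
\[
k_1=\sup_{0<\omega<m}\frac{2\omega T^2}{(2\chi_1-\chi_2)T+\chi_2T(\omega)},
\qquad
k_2=\frac{2T^2}{(2\chi_1+\chi_2)T'} .
\]
We keep $\rho T$ fixed, so that the bound on $U$ in Theorem \ref{thmV} holds.

Consider first the nominal constraint $\frac12|x|^2\le\beta$ with $\beta>0$ fixed.
Then $L=\operatorname{diag}(I_n,-2\beta)$, all $m_j$ with $j\ge2$ equal
$1+2\beta$, and
\[
k_1=\frac{2n}{(\sqrt{2\chi_1}+\sqrt{\chi_2})^2},\qquad
k_2=\frac{2n}{2\chi_1+\chi_2}.
\]
For large $\rho T$ these approach $(6-4\sqrt2)n$ and $2n/3$. For
$k\le(1-\eps)k_2$, robust feasibility is governed by
\[
p=-2\beta+(1+2\beta)(2\chi_1-\chi_2)\frac k{2n}+o_P(1).
\]
Suppose also that $k\ge(1+\eps)k_1$ and that this value tends to a sufficiently
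small positive limit. Then w.h.p.\ $d<0<p$. Every scenario is strictly feasible,
and yet no point is feasible for all of them.

Next take $m_j=((j-1)/n)^{2/3}$, the typical scale at the edge of the spectrum of
a Wigner matrix. Then $T\sim3n$, $T'$ has order $n^{4/3}$, and $T(tm)\sim T$ for
each fixed $t\in(0,1)$. Hence $k_1\sim3n^{1/3}/\chi_1$, while $k_2$ has order
$n^{2/3}$. Here the robust value is determined far beyond the range of the
S-lemma.
\end{example}

The threshold $\kappa=1$ is sharp. The condition $\vartheta<1$ is what makes the
recursion in the proof of Theorem \ref{thmV} contract. We have not proved that the
formula for $p$ fails when $\vartheta>1$, and we have not treated non-Gaussian
directions.

\end{document}
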